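# Structure-Aware Encodings for Rational Rank-width: Width Θ(r log r) Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Problems in abstract argumentation can be encoded into (Q)SAT with a linear increase of clique-width, provided that a clique-width expression is given. Rational rank-width is a more general parameter that can be approximated in single-exponential time. The known algorithms for it take time $2^{O(r\log r)}\mathrm{poly}(n)$. We show that the logarithm is inherent.

Our main result is that the maximum number of distinct unions of rows in a 0/1 matrix of rational rank $r$ is $r^{(1/2+o(1))r}$. Given a decomposition of width $r$, we construct in polynomial time (Q)SAT encodings of width $O(r\log r)$ for six standard argumentation semantics. We prove unconditionally that SAT encodings of the set of extensions need width $\Omega(r\log r)$ in the worst case. Unless FPT = W[1], the factor $\log r$ is also necessary in the running times for argumentation, Independent Set and Dominating Set. As a by-product, the maximum number of faces of a $d$-dimensional 2-level polytope is $d^{(1/2+o(1))d}$.

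## 1 Introduction

Hard reasoning problems often become tractable on instances that decompose along small cuts. An encoding into propositional logic that keeps these cuts small lets one algorithm for (Q)SAT serve many problems. Mahmood, Hecher, Groven and Fichte [1] study such encodings for abstract argumentation and directed clique-width. Their reductions follow a given $k$-expression and produce formulas of width $O(k)$. They leave generalizations of clique-width for future work.

The classical way to obtain an expression is to compute a rank decomposition and convert it, which can raise the width exponentially [2]. It is therefore natural to let the rank decomposition guide the encoding directly. Taking ranks over $\mathbb Q$ gives *rational rank-width*. This parameter is at most the clique-width and at most the treewidth plus one [3], so it can be exponentially smaller than clique-width [4].

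**Proposition 1 ([2, 3]).** *For an undirected graph with $n$ vertices and rational rank-width $r$, a decomposition of width at most $3r+1$ can be computed in time $2^{O(r)}\mathrm{poly}(n)$. Independent Set and Dominating Set can be solved in time $2^{O(r\log r)}\mathrm{poly}(n)$.*

The logarithm comes from counting the neighborhoods that vertex sets can have across a cut. These are the unions of rows of the cut matrix. A cut with $k$ colors has at most $2^k$ of them, whereas the bound for rank $r$ is $(r+1)^r$. This raises the question: *Is the logarithm an artifact of the analysis, so that linear-width encodings extend to rational rank-width?* We answer it negatively.

*We make the following contributions.*

1. We determine the maximum number of unions of rows at rank $r$ as $r^{(1/2+o(1))r}$. For matrices with at most $n\ge r^2$ rows and columns, the maximum is $\min(r,\log n)^{\Theta(r)}$.
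2. Given a decomposition of width $r$, we construct encodings of width $O(r\log r)$ in polynomial time. We prove a matching unconditional lower bound for SAT encodings of the extensions, whatever their size.
3. We show that the resulting running times, and those for the two problems in Proposition 1, have exponents of optimal order unless FPT = W[1]. For three problems we also obtain the leading constant, under the conditions in Table 1.

| Task | Upper bound | Lower bound | Assumption |
|---|---|---|---|
| SAT encoding width: stab, adm, comp | $O(r\log r)$ | $\Omega(r\log r)$ | none |
| Credulous: stab, adm, comp | $2^{O(r\log r)}$ | no $2^{o(r\log r)}$ | FPT ≠ W[1] |
| Independent Set, Dominating Set | $2^{O(r\log r)}$ [3] | no $2^{o(r\log r)}$ | FPT ≠ W[1] |
| Skeptical: pref, semi, stage | $2^{2^{O(r\log r)}}$ | no $2^{r^{(1-\varepsilon)r}}$ | FPT ≠ W[1] |
| Skeptical stage, decomposition given | $2^{O((39r)^r)}$ | no $2^{r^{(1-\varepsilon)r}}$ | FPT ≠ W[1] |
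| Credulous stab, layout given | $(39r)^r$ | no $r^{(1-\varepsilon)r}$ | CNF-SETH |
| Independent Set, layout given | $(39r)^{r/2}$ | no $r^{(1/2-\varepsilon)r}$ | CNF-SETH |

*Table 1: Summary of Theorems 10–12, 14 and 17. In the last three rows, $r$ is the width of the given decomposition or linear layout. Factors $\mathrm{poly}(n)$ are omitted, and little-o is effective (Section 2).*

**Related Works.** Argumentation was studied for clique-width in [5], and decomposition-guided reductions for treewidth appear in [6]. Our encodings follow the scheme of [1], with colors replaced by the neighborhoods that underlie boolean-width [7]. Representing a union by a sum of few rows is the idea of [3]. A similar argument counts faces in [8]. Further algorithms for rational rank-width are given in [9]. Clique-width itself has a recent fixed-parameter 2-approximation [10].

For rank-width over GF(2), Bergougnoux, Korhonen and Nederlof [11] proved that a quadratic exponent is necessary under ETH. This was extended to domination in [12], and based on FPT ≠ W[1] in [13]. From [11] we take the plan of storing a whole assignment across one cut of low rank. Their saving depends on characteristic two. Over $\mathbb Q$, we know of no earlier family with more than $2^{O(r)}$ unions.

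Permutations are a standard source of $k\log k$ lower bounds [14], as are short addresses for double-exponential ones [15]. Our argumentation gadgets adapt [16, 17], and our width lower bound uses the communication method of [18]. For 2-level polytopes, the numbers of vertices and facets are single-exponential in the dimension, and so is their product [19].

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. The function $\log$ has base 2, and ranks are over $\mathbb Q$. Statements marked ⋆ are proved in Appendix A.

**Abstract Argumentation.** An *argumentation framework* (AF) is a directed graph $F=(A,R)$, possibly with loops [20]. We put $n=|A|$. For $E\subseteq A$, let $E^+$ be the set of arguments attacked by $E$. The *range* of $E$ is $E\cup E^+$, and the arguments *defended* by $E$ are those outside $(A\setminus E^+)^+$.

The set $E$ is *conflict-free* if $E\cap E^+=\emptyset$. A conflict-free set is *stable* if its range is $A$, *admissible* if it defends its members, and *complete* if it defends exactly its members. *Preferred* extensions are inclusion-maximal admissible sets. *Semi-stable* and *stage* extensions have inclusion-maximal range among admissible and conflict-free sets, respectively.

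A stable extension is an extension under all six semantics. If one exists, then every stage extension is stable. An argument is *credulously* accepted if some extension contains it, and *skeptically* accepted if all do.

**Encodings.** A *SAT encoding* of a semantics on $F$ is a CNF whose models, projected to variables $e_a$ for $a\in A$, are exactly the extensions. It is *parsimonious* if every extension has one model. A *∀-encoding* is a formula $\forall Y.\psi$, with $\psi$ in DNF and free variables $e_a$, that is true exactly on the extensions.

We measure formulas by primal treewidth and by the directed clique-width of the incidence graph, where edge directions record signs [1]. For a CNF given with a tree decomposition of width $w$, models can be counted in time $2^{O(w)}$ [21], and their projections to any variable set in time $2^{2^{O(w)}}$ [22], both up to polynomial factors.

**Computational Complexity.** In running times, $o(g)$ means at most $g/h$ for a computable, nondecreasing and unbounded $h$. CNF-SAT allows clauses of any length. *CNF-SETH* states that, for every $\delta>0$, CNF-SAT on formulas $\varphi$ with $N$ variables cannot be solved in time $2^{(1-\delta)N}\mathrm{poly}(|\varphi|)$.

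**Proposition 2 (see [23]).** *If CNF-SAT can be solved in time $2^{o(N)}\mathrm{poly}(|\varphi|)$, then FPT = W[1].*

Indeed, $k$-Clique on $\nu$ vertices has a polynomial-size CNF with $N=k\lceil\log\nu\rceil$ variables. If $h(N)\ge k$, the algorithm takes polynomial time. Otherwise $N$ is bounded by a computable function of $k$.

**Rational Rank-width.** Let $M$ be the adjacency matrix of a digraph on $A$. The *cut matrices* of $X\subseteq A$ are $M[X,A\setminus X]$ and $M[A\setminus X,X]$, and $\rho(X)$ is the larger of their ranks.

A *decomposition* is a rooted binary tree with leaf set $A$. We identify each node with the set of leaves below it. The *width* is the maximum of $\rho$ over all nodes, and the *rational rank-width* is the minimum width. A *layout* is a linear order of $A$, and its width is the maximum of $\rho$ over prefixes. A layout of width at most $r$, with $r\ge1$, yields a decomposition of width at most $r$.

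On symmetric digraphs this is the parameter of [3]. It is at most the directed clique-width, because equally colored vertices of a subexpression have the same in- and out-neighbors outside it.

**Lemma 3 (⋆).** *Given a digraph of rational rank-width $r$, a decomposition of width $O(r+1)$ can be computed in time $2^{O(r)}\mathrm{poly}(n)$.*

## 3 Unions of Rows at Low Rank

We identify a row of a 0/1 matrix $K$ with its support. Let $u(K)$ be the number of distinct unions of rows, including the empty union.

### 3.1 Many Unions

For $j\ge2$ and $m\ge1$, define the matrix $K_{j,m}$ as follows. Its rows are the pairs $(g,S)$ with $g\in[m]$ and $S\subseteq[j]$. Its columns are the pairs $(p,f)$, where $p$ is a two-element subset of $[j]$ and $f\colon[m]\to p$. The entry is 1 exactly if $S\cap p=\{f(g)\}$.

A *prefix* of a linear order $\pi$ on $[j]$ is the set of its first $s$ elements, for some $s\in[j-1]$.

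**Lemma 4.** *(a) The rank of $K_{j,m}$ is at most $mj+\binom j2$.*

*(b) Fix $g$ and $\pi$. Column $(p,f)$ vanishes on all rows $(g,S)$ with $S$ a prefix of $\pi$ if and only if $f(g)$ is the later element of $p$ in $\pi$.*

*Proof.* The entry in row $(g,S)$ and column $(p,f)$ equals

$$\mathbf 1[f(g)\in S]-\mathbf 1[p\subseteq S].\tag{1}$$

Hence every column, as a function of $(g,S)$, lies in the span of the $mj$ functions $\mathbf 1[g=g'\text{ and }v\in S]$ and the $\binom j2$ functions $\mathbf 1[p\subseteq S]$. This proves (a).

A prefix that contains the later element of $p$ contains all of $p$. The prefix ending at the earlier element meets $p$ in that element only. This proves (b). ∎

**Intuition.** Comparing two elements of an order needs the quadratic term in (1). That term does not depend on the direction of the comparison. Thus $m$ independent orders share the same $\binom j2$ quadratic terms, and each further order stores about $j\log j$ bits at a cost of $j$ in the rank.

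**Theorem 5 (Many Unions).** *For all large $r$, there is a 0/1 matrix $K$ of rank at most $r$ with*

$$\log u(K)\ge\tfrac12 r\log r-O(r\log\log r).$$

*For large $r$ and all $n\ge r^2$, there is also a 0/1 matrix of rank at most $r$, with at most $n$ rows and columns, that has $\min(r,\log n)^{\Omega(r)}$ unions.*

*Proof.* For orders $\pi_1,\dots,\pi_m$, take the union of all rows $(g,S)$ with $S$ a prefix of $\pi_g$. By Lemma 4(b), this union misses exactly one column $(p,f)$ for each $p$, and $f$ tells how every $\pi_g$ orders $p$. The union therefore determines the orders, so $u(K_{j,m})\ge(j!)^m$.

For the first claim, let $j=\lfloor\sqrt{r/\log r}\rfloor$ and $m=\lfloor(r-\binom j2)/j\rfloor$. Then $mj=r-O(r/\log r)$, and $\log(j!)^m\ge mj\log(j/e)$ gives the bound.

For the second claim, let $j=\lfloor\min(\sqrt{r/2},\frac12\log n)\rfloor$. Take the block-diagonal matrix with $s=\lfloor r/(2j^2)\rfloor$ copies of $K_{j,j}$. It has rank at most $r$, at most $sj^22^j\le r\sqrt n\le n$ rows and columns, and at least $(j!)^{js}=j^{\Omega(r)}$ unions. ∎

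### 3.2 Matching Upper Bounds

In an inclusion-minimal set of rows with a given union, each row has a private column. These rows are linearly independent. So every union is the support of a sum of at most $\operatorname{rank}K$ rows [3].

**Theorem 6 (Few Unions).** *Let $K$ be a 0/1 matrix of rank at most $r$, where $r\ge1$.*

*(a) We have $u(K)\le(39r)^{r/2}$.*

*(b) If $K$ has at most $n$ rows and columns, where $n\ge r$, then $u(K)\le(11L)^{2r}$ for $L=1+\ln(n/r)$.*

*Proof of (a).* A union $Z$ is determined by the set of rows not contained in it. This set is the union of the columns outside $Z$. By symmetry, $u(K)=u(K^{\mathsf T})$.

We may assume that the rank is exactly $r$. Let $\alpha_a\in\{0,1\}^r$ be row $a$ restricted to a column basis, and write $K_{ab}=\langle\alpha_a,\beta_b\rangle$. Both families of vectors span $\mathbb R^r$. Let $\Lambda$ be the lattice generated by the $\alpha_a$, and let $P=\operatorname{conv}\{\pm\alpha_a\}$. Since the entries of $K$ are 0 or 1, every $\beta_b$ lies in the dual lattice $\Lambda^*$ and in the polar body $P^\circ$. Representing unions by sums gives

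$$u(K)\le|\Lambda\cap rP|\qquad\text{and}\qquad u(K)\le|\Lambda^*\cap rP^\circ|.$$

Choose independent vectors $\alpha_1,\dots,\alpha_r$ among the $\alpha_a$, and let $h$ be the index in $\Lambda$ of the lattice they generate. The parallelepiped $\Pi=\sum_i[-\frac12,\frac12)\alpha_i$ has volume $h\det\Lambda$ and lies in $\frac r2P$. Its translates by $\Lambda$ cover every point exactly $h$ times, and its translates by $\Lambda\cap rP$ lie in $\frac{3r}2P$. Therefore

$$|\Lambda\cap rP|\le(3r/2)^r\operatorname{vol}(P)/\det\Lambda.$$

The same argument with independent vectors $\beta_b$ applies to $\Lambda^*$ and $P^\circ$.

The Blaschke–Santaló inequality [24] states that, for an origin-symmetric convex body $P$, the product $\operatorname{vol}(P)\operatorname{vol}(P^\circ)$ is at most the squared volume of the Euclidean unit ball. This is at most $(2\pi e/r)^r$. Since $\det\Lambda\cdot\det\Lambda^*=1$, multiplying our two estimates yields

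$$u(K)^2\le(3r/2)^{2r}(2\pi e/r)^r\le(39r)^r.\qquad∎$$

*Proof of (b).* We name a few heavy rows and describe the others by their sum. The first step is a fingerprint argument in the style of Kleitman and Winston [25]. The function $\Psi$ below is the Hart–Mas-Colell potential [26] of the rank.

Give every column an independent uniform time in $[0,1]$. For a set $C$ of columns, let $C_\theta$ consist of its members with time at most $\theta$. Let $J_C$ be the basis of $C$ chosen greedily in time order. Define

$$\mu_C(b)=\Pr[b\in J_C]=\int_0^1\Pr\bigl[b\notin\operatorname{span}(C\setminus\{b\})_\theta\bigr]\,d\theta,\qquad\Psi(C)=\int_0^1\mathbb E[\operatorname{rank}C_\theta]\,\frac{d\theta}\theta.$$

Then $0\le\Psi(C)\le\int_0^1\min(n,r/\theta)\,d\theta=rL$. Deleting $D\subseteq C$ lowers the rank of $C_\theta$ by at least the number of $b\in D\cap C_\theta$ that lie outside the span of $C_\theta\setminus\{b\}$. Taking expectations and integrating gives

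$$\Psi(C)-\Psi(C\setminus D)\ge\mu_C(D):=\sum_{b\in D}\mu_C(b).\tag{2}$$

Let $Z$ be the union of a set $Q$ of at most $r$ rows. Start with all columns in $C$. While some $a\in Q$ has $\mu_C(a\cap C)\ge L^2$, replace $C$ by $C\setminus a$. By (2), there are at most $r/L$ rounds. The final set $C$ is determined by the rows used, so the number of possibilities for it is at most

$$\sum_{i\le r/L}\binom ni\le(enL/r)^{r/L}=(Le^L)^{r/L}\le e^{2r}.$$

Let $x$ be the sum of the rows in $Q$, restricted to the final $C$. The pair $(C,x)$ determines $Z$, which consists of the support of $x$ and all columns outside $C$. The stopping rule gives $\mathbb E\sum_{b\in J_C}x_b\le rL^2$.

Fix $C$. By Markov's inequality and averaging, one basis $J$ of $C$ satisfies $\sum_{b\in J}x_b\le2rL^2$ for at least half of the vectors $x$ that occur with $C$. Each such $x$ is nonnegative, integral, and determined by its entries on $J$. So at most $2\binom{\lfloor2rL^2\rfloor+r}r\le2(3eL^2)^r$ vectors occur with $C$. In total, $u(K)\le2(3e^3L^2)^r\le(11L)^{2r}$. ∎

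A polytope is *2-level* if, for every facet, all vertices off the facet lie in one parallel hyperplane.

**Corollary 7 (⋆).** *The maximum number of faces of a $d$-dimensional 2-level polytope is $d^{(1/2+o(1))d}$.*

## 4 Rank-Aware Encodings

Fix an AF $F=(A,R)$ and a decomposition $T$ of width at most $r$, where $r\ge2$. We first describe our encodings as computations along $T$.

A *program of width $w$* is a straight-line program on $w$ memory bits. Each instruction overwrites one bit by a Boolean function of two bits. A *network* places a constant number of programs at every node of $T$ and connects them acyclically. The memory of a program is initialized with constants and with distinct input bits. These are final memory bits of programs at the same or an adjacent node or, at leaf $a$, the external variables $e_a,e'_a$.

**Lemma 8 (⋆).** *A network of width $w$ can be translated in polynomial time into a CNF in which every assignment of the external variables extends to exactly one model, namely the computation of the network. The CNF comes with a tree decomposition of its primal graph and an expression for its directed incidence graph, both of width $O(w)$.*

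### 4.1 Computing the Attacked Arguments

For $Z\subseteq A$ and a node $X$, define the messages

$$\mathrm{up}(X)=(Z\cap X)^+\setminus X,\qquad\mathrm{down}(X)=(Z\setminus X)^+\cap X.$$

Each is a union of rows of a cut matrix of $X$. If $X$ has children $Y$ and $Y'$, then

$$\mathrm{up}(X)=(\mathrm{up}(Y)\cup\mathrm{up}(Y'))\setminus X,\qquad\mathrm{down}(Y)=(\mathrm{down}(X)\cup\mathrm{up}(Y'))\cap Y.\tag{3}$$

Moreover, $\mathrm{down}(A)=\emptyset$, and $\mathrm{up}(\{a\})$ depends only on whether $a\in Z$. Finally, $a\in Z^+$ if and only if $\mathrm{down}(\{a\})\ne\emptyset$, or $a$ belongs to $Z$ and attacks itself.

**Lemma 9.** *A network that receives the bit $\mathbf 1[a\in Z]$ at each leaf $a$ and computes $\mathbf 1[a\in Z^+]$ there can be constructed*

*(a) in polynomial time, with width $O(r\log r)$;*

*(b) in time $\mathrm{poly}(U,n)$, with width $O(\log U)$, if $U\ge2$ bounds $u(K)$ for all cut matrices $K$ of $T$.*

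*Proof.* (a) Fix a column basis $J$ for each cut matrix $K$. A *code* is the restriction to $J$ of a sum $x$ of at most $r$ rows. It has $O(r\log r)$ bits and represents the support of $x$.

By Cramer's rule, each column $b$ has integers $\gamma_{b,i}$ of absolute value at most $r!$ such that $x_b\ne0$ if and only if $\sum_{i\in J}\gamma_{b,i}x_i\ne0$. We compute these integers in advance. A program of width $O(r\log r)$ and length $\mathrm{poly}(r)$ then tests whether $b$ belongs to a coded set.

It remains to implement (3). Let $W$ be the message to be computed, and let $K$ be its cut matrix. Membership in $W$ takes two tests on the incoming codes. Start with $x=0$ and go through the rows of $K$ in a fixed order. Add a row to $x$ if it is contained in $W$ but not in the support of $x$. Both conditions are checked by one pass through the columns, reusing the same memory.

Each added row has a 1 in a column where all earlier ones vanish. Hence at most $r$ rows are added, and $x$ always has a valid code. Since $W$ is a union of rows, the final support is $W$. The program has length $n^2\mathrm{poly}(r)$.

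(b) List the unions of each cut matrix by starting from $\emptyset$ and repeatedly adding rows. Code a message by its position in the list. The program for (3) compares its inputs with every pair of positions and writes the precomputed answer. ∎

### 4.2 Encoding the Semantics

**Theorem 10 (Correctness and Rank-Awareness).** *Given an AF and a decomposition of width at most $r$, where $r\ge2$, one can construct in polynomial time*

- *parsimonious SAT encodings for the stable, admissible and complete semantics, and*
- *∀-encodings for the preferred, semi-stable and stage semantics.*

*Their primal treewidth and directed incidence clique-width are $O(r\log r)$.*

*Proof.* Let $E$ be the set given by the variables $e_a$. Two applications of Lemma 9(a) compute $E^+$ and $(A\setminus E^+)^+$ at the leaves. Being conflict-free, stable, admissible or complete is then a conjunction of one Boolean condition per leaf. We collect this conjunction at the root, apply Lemma 8, and assert the result by a unit clause.

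For the other semantics, we do the same for a second set $E'$ given by the variables $e'_a$. Inclusion between the two sets, or between their ranges, is a conjunction over the leaves, and strictness is a disjunction. So a network computes the bit

> $\chi$ = "$E$ is not a candidate, or $E'$ is a strictly better candidate".

Candidates are conflict-free sets for stage semantics and admissible sets otherwise. They are compared by inclusion for preferred semantics and by range otherwise.

Let $\psi$ be the CNF from Lemma 8 together with the unit clause $\chi$. Then $E$ is an extension if and only if it does not extend to a model of $\psi$. The encoding is $\forall Y.\neg\psi$, where $Y$ contains all variables other than the $e_a$. The DNF $\neg\psi$ has the incidence graph of $\psi$ with all directions reversed. ∎

### 4.3 Counting and Reasoning

**Theorem 11 (Runtime-UBs).** *Let $F$ have $n$ arguments and rational rank-width at most $r$, where $r\ge2$, and let $\lambda=\max(2,\min(r,\log n))$. Without a given decomposition, extension counting, credulous acceptance and skeptical acceptance can be solved in time*

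- *$\lambda^{O(r)}\mathrm{poly}(n)$ for the stable, admissible and complete semantics;*
- *$2^{\lambda^{O(r)}}\mathrm{poly}(n)$ for the preferred, semi-stable and stage semantics.*

*Proof.* Compute a decomposition by Lemma 3. By Theorem 6, Lemma 9(b) applies with $U=\lambda^{O(r)}$. Using it in the proof of Theorem 10 gives formulas of size $\lambda^{O(r)}\mathrm{poly}(n)$ and treewidth $O(r\log\lambda)$. For the first three semantics, count the models. For the others, subtract the number of projected models of $\psi$ from $2^n$. For acceptance, count in the same way with $e_a$ fixed. ∎

For three problems, direct dynamic programming keeps the constant of Theorem 6(a).

**Theorem 12 (⋆, Sharp UBs).** *Let $r\ge1$. Given a layout of width at most $r$, Independent Set can be solved in time $(39r)^{r/2}\mathrm{poly}(n)$, and credulous stable acceptance in time $(39r)^r\mathrm{poly}(n)$. Given a decomposition of width at most $r$, skeptical stage acceptance can be solved in time $2^{O((39r)^r)}\mathrm{poly}(n)$.*

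## 5 Lower Bounds: Is the Logarithm Necessary?

A single cut with many unions does not yet give a lower bound, because another decomposition might avoid it. We therefore use $K_{j,m}$ to simulate arbitrary formulas. For large $N$, set

$$j=\Bigl\lceil\frac{\sqrt N}{\log N}\Bigr\rceil,\qquad\ell=\lfloor\log j!\rfloor,\qquad m=\Bigl\lceil\frac N{2\ell}\Bigr\rceil,\qquad r_N=mj+\binom j2.$$

Since $\ell=(\frac12+o(1))j\log N$, we have $\ell,m=\Theta(\sqrt N)$ and

$$r_N=(1+o(1))\frac N{\log N},\qquad r_N\log r_N=(1+o(1))N.\tag{4}$$

Input formulas are assumed to have no empty clause. To bound widths, we use three facts. Rank is subadditive over a partition of the edges. A clique contributes at most one. All edges incident with a set of $s$ vertices contribute at most $s$.

### 5.1 Registers

A *choice graph* is an undirected graph whose vertices are partitioned into cliques, called *groups*. A *solution* is an independent set that meets every group.

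A *register* has the columns $(p,f)$ of $K_{j,m}$ as vertices, with one group for each $p$. It has $m$ *cells* $g\in[m]$. A choice of one vertex $(p,f_p)$ per group *stores* the order $\pi$ in cell $g$ if $f_p(g)$ is the later element of $p$ in $\pi$, for every $p$. A cell stores at most one order, and any $m$ orders can be stored simultaneously. We always use two registers, and thus $2m$ cells.

We attach to a vertex $o$ the *condition* that cell $g$ of a register stores $\pi$ as follows. For every prefix $S$ of $\pi$, add a new group of two vertices:

- an *idle* vertex, adjacent to $o$;
- a *probe*, adjacent to those vertices of the register that belong to row $(g,S)$.

If $o$ is not chosen, the idle vertices can be chosen. If $o$ is chosen, all its probes must be chosen. By Lemma 4(b), this is possible exactly if the condition holds.

To turn the edges of such a graph into attacks, we use the following *orientation*. The first register attacks its adjacent probes, and the second register is attacked by its adjacent probes. All other edges, including those inside groups, become mutual attacks.

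Our layouts begin with the registers, group by group. The register–probe edges then contribute at most $2r_N$ to the width of the undirected graph. After orientation they contribute at most $r_N$, since the two registers appear in different cut matrices.

### 5.2 Basic Semantics

**Lemma 13 (Compression).** *From a CNF $\varphi$ with $N$ variables, one can construct in time $2^{O(\sqrt N)}\mathrm{poly}(|\varphi|)$ a choice graph $H$ and an AF $F$, with layouts of width at most $2r_N+O(\sqrt N)$ and $r_N+O(\sqrt N)$, respectively. The graph $H$ has a vertex $x^1$ for every variable $x$, and $F$ has an argument $t$, such that:*

1. *The sets $\{x: x^1\in I\}$, over all solutions $I$ of $H$, are exactly the models of $\varphi$.*
2. *The admissible sets containing $t$ are exactly the sets $I\cup\{t\}$ for solutions $I$. All of them are stable.*

*Proof.* Split the variables into at most $2m$ blocks of size at most $\ell$, and give each block its own cell. For each block, map its assignments $\tau$ injectively to orders $\pi^\tau$. Besides the registers, $H$ has the following groups.

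- Each block has a group with one vertex for each of its assignments $\tau$.
- Each clause has a group with one vertex for each block assignment $\tau$ that satisfies one of its literals.
- Each variable $x$ has a group $\{x^0,x^1\}$. The vertex $x^b$ is adjacent to the vertices $\tau$ in the group of its block with $\tau(x)\ne b$.

Call the vertices of block and clause groups *options*. Each option $\tau$ carries the condition that the cell of its block stores $\pi^\tau$.

In a solution, all chosen options for the same block agree, because a cell stores at most one order. The block groups therefore define a model of $\varphi$, and the variable groups display it. Conversely, for a model, store the orders of its block assignments and choose options consistent with it. This proves 1.

After the registers, list for each block its variable groups and then its block group. Then list the clause groups. Place the condition groups of each option directly after that option. A prefix splits at most one register, block or clause group. Apart from this clique and the register–probe edges, every crossing edge touches the current option, the current condition group, or a variable group of the current block. These have at most $2\ell+3$ vertices. The width is thus at most $2r_N+2\ell+4$.

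To obtain $F$, orient $H$ and add $t$. For every group $G$, add a *checker* $d_G$ that is attacked by all members of $G$ and attacks $t$. An admissible set containing $t$ contains no checker and attacks all of them, so it has the form $I\cup\{t\}$ for a solution $I$. Such a set is conflict-free and attacks every other argument. This proves 2.

Put $t$ first in the layout, and each checker directly after the last vertex of its group. The new attacks that cross any prefix touch $O(1)$ arguments, which gives the width bound for $F$. ∎

**Theorem 14 (Width-LB).** *For every large $r$, there is an AF with a layout of width at most $r$ for which every SAT encoding, under each of the six semantics, has primal treewidth and directed incidence clique-width $\Omega(r\log r)$.*

*Proof.* Choose an even $N=(\frac12-\frac1{10}+o(1))\,r\log r$, and let $\Gamma$ be a 3-regular expander on $N$ vertices [27]. Every bipartition of $\Gamma$ with both sides of size at least $N/4$ is crossed by $\Omega(N)$ edges. As degrees are bounded, these edges contain an induced matching of size $\Omega(N)$.

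Apply Lemma 13 to $\varphi=\bigwedge_{xy\in E(\Gamma)}(\neg x\vee\neg y)$. By (4), the layout of $F$ has width at most $r$. Since $\varphi$ is satisfiable, $F$ has a stable extension. So under all six semantics, the extensions containing $t$ are those in Lemma 13. Let $\psi$ be a SAT encoding, and call the variables $e_{x^1}$ *marked*. The models of $\psi$ with $e_t=1$ project on the marked variables to exactly the independent sets of $\Gamma$.

Suppose that the directed incidence graph of $\psi$ has a $w$-expression. Some subexpression contains between $N/3$ and $2N/3$ marked variables. Call its vertices *inner*. The *type* of a model records three bits for each color at this subexpression:

- whether an inner variable of that color is true;
- whether an inner variable of that color is false;
- whether the inner clauses of that color contain a true outer literal.

The third bit is well defined, because these clauses have the same outer literals.

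Given two models of the same type, take the inner variables from the first and the outer variables from the second. This assignment satisfies the inner clauses by the third bits and the outer clauses by the first two. So it is again a model.

Let $x_1y_1,\dots,x_sy_s$ be an induced matching of $\Gamma$ with $s=\Omega(N)$, where the $x_i$ are inner and the $y_i$ are outer. For every $Q\subseteq[s]$, choose a model with $e_t=1$ that projects to $\{x_i:i\in Q\}\cup\{y_i:i\notin Q\}$. If $i\in Q\setminus Q'$, the inner part for $Q$ and the outer part for $Q'$ together select both $x_i$ and $y_i$. Hence the $2^s$ chosen models have different types, and $3w\ge s$.

If $\psi$ has primal treewidth $w$, there is a separator of at most $w+1$ variables with at most $2N/3$ marked variables on either side. Distribute the separator between the sides so that each has at least $N/4$ marked variables. The same argument, with the assignment of the separator as the type, gives $w+1\ge s$. ∎

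A covering version of the register handles SAT and Dominating Set.

**Lemma 15 (⋆).** *From a CNF $\varphi$ with $N$ variables, one can construct in time $2^{O(\sqrt N)}\mathrm{poly}(|\varphi|)$ an equisatisfiable CNF and an equivalent Dominating Set instance. The directed incidence graph of the former and the graph of the latter come with layouts of width at most $(2+o(1))N/\log N$.*

### 5.3 Semantics with Maximization

For these semantics, the registers only need to hold the address of one variable.

**Lemma 16.** *From a CNF $\varphi$ with $N$ variables, one can construct in polynomial time an AF with an argument $t$ and a layout of width at most $r_{\lceil\log N\rceil}+O(1)$. Under each of the preferred, semi-stable and stage semantics, $t$ is skeptically accepted if and only if $\varphi$ is unsatisfiable.*

*Proof.* We may assume that $\varphi$ contains both positive and negative literals. Use two registers with the parameters for $\lceil\log N\rceil$. Give every variable a distinct *address*, which is a tuple of $2m$ orders.

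*The choice graph.* Each clause $C$ has a *universal* group $\{(C,l):l\in C\}$. All other groups are *existential*. For every occurrence $l\in C$, add a vertex $o_{C,l}$ adjacent to all $(C,l')$ with $l'\ne l$. It carries the $2m$ conditions that the registers store the address of the variable of $l$. The vertices $o_{C,l}$ with positive $l$ form one group, and those with negative $l$ form another.

A *selection* picks one vertex from each universal group. It extends to a solution exactly if it picks two complementary literals. So $\varphi$ is unsatisfiable if and only if every selection extends to a solution.

*The framework.* Orient the graph, add $t$, and add checkers for the existential groups as in Lemma 13. Add a self-attacking argument $z$ that is attacked by $t$ and attacks all checkers and all vertices of existential groups. For every vertex $v$ of a universal group, add a self-attacking argument $\hat v$ attacked by $v$. We use three observations.

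1. The admissible sets without $t$ are exactly the subsets of selections. Indeed, only $t$ can defend against $z$, and all attacks on universal vertices are mutual.
2. A conflict-free set has $\hat v$ in its range exactly if it contains $v$. It has $z$ in its range exactly if it contains $t$.
3. For a solution $I$, the set $I\cup\{t\}$ is admissible. Its range misses only the arguments $\hat v$ with $v\notin I$.

Suppose that every selection extends, and let $E$ be conflict-free with $t\notin E$. Extend the universal vertices of $E$ to a solution $I$. By 2 and 3, the set $I\cup\{t\}$ has strictly larger range than $E$. If $E$ is admissible, then also $E\subsetneq I\cup\{t\}$ by 1. So $E$ is not an extension under any of the three semantics.

Now suppose that a selection $P$ does not extend. Since $P$ is admissible, some preferred extension contains it. Some semi-stable extension has a range containing that of $P$, and thus contains $P$ by 2. Neither extension contains $t$, since otherwise it would attack every checker and yield a solution extending $P$.

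Finally, $P$ together with all checkers is conflict-free. So some stage extension $E$ contains $P$ and has every checker in its range. If $t\in E$, then $E$ contains no checker and must attack all of them. This would again yield a solution extending $P$.

*The layout.* Begin with $t$, $z$ and the registers. Proceed clause by clause, and within a clause literal by literal. For $l\in C$, list $v=(C,l)$, then $\hat v$, then $o_{C,l}$ with its condition groups. Put each checker directly after the last vertex of its group.

A prefix splits at most four groups. Delete $t$, $z$, the two vertices $(C,l)$ and $o_{C,l}$ of the current occurrence, and the $O(1)$ checkers attacked across the cut by members of their groups. The remaining crossing attacks are register–probe attacks, attacks inside split groups, and two complete bipartite graphs between the vertices $(C,\cdot)$ and $o_{C,\cdot}$ of the current clause. This gives the width bound. The registers have $2^{O(\sqrt{\log N})}$ vertices, so the construction takes polynomial time. ∎

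### 5.4 Running Times

**Theorem 17 (Runtime-LBs).** *Let $\varepsilon>0$. The following hold even if the input comes with a layout of width at most $r$.*

*(a) Unless FPT = W[1], there is no $2^{o(r\log r)}\mathrm{poly}(n)$-time algorithm for Independent Set, Dominating Set, SAT, or credulous acceptance under the stable, admissible or complete semantics. For SAT, the layout is one of the directed incidence graph.*

*(b) Unless FPT = W[1], there is no $2^{r^{(1-\varepsilon)r}}\mathrm{poly}(n)$-time algorithm for skeptical acceptance under the preferred, semi-stable or stage semantics.*

*(c) Under CNF-SETH, Independent Set cannot be solved in time $r^{(1/2-\varepsilon)r}\mathrm{poly}(n)$, and credulous stable acceptance cannot be solved in time $r^{(1-\varepsilon)r}\mathrm{poly}(n)$.*

*Proof.* We may assume $\varepsilon<\frac12$. A choice graph has a solution exactly if it has an independent set as large as its number of groups. So Lemmas 13 and 15 reduce CNF-SAT to each problem in (a), with $n=2^{O(\sqrt N)}\mathrm{poly}(|\varphi|)$ and $r\log r=O(N)$. Proposition 2 gives (a).

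In Lemma 16, we have $r\log r\le(1+o(1))\log N$ by (4). An algorithm as in (b) would solve CNF-SAT in time $2^{N^{1-\varepsilon+o(1)}}\mathrm{poly}(|\varphi|)$, and Proposition 2 applies again.

In Lemma 13, we have $r\log r\le(2+o(1))N$ for $H$ and $r\log r\le(1+o(1))N$ for $F$. Either algorithm in (c) would solve CNF-SAT in time $2^{(1-\varepsilon+o(1))N}\mathrm{poly}(|\varphi|)$. ∎

By (b) and the double-exponential algorithm of [22], no polynomial-time reduction produces ∀-encodings of primal treewidth $o(r\log r)$ for these three semantics, unless FPT = W[1].

## 6 Conclusion

A cut of rational rank $r$ can carry $(\frac12+o(1))\,r\log r$ bits of neighborhood information in each direction, and no more. Consequently, linear-width encodings do not extend from clique-width to rational rank-width, where the optimal width is $\Theta(r\log r)$. Our lower bounds concern the parameter $r$ and do not exclude single-exponential algorithms in terms of clique-width.

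Several leading constants remain undetermined. These include the constants for the admissible, complete, preferred and semi-stable semantics, and those for Independent Set and stable semantics on tree-shaped decompositions. We also do not know whether width $O(r\log\log n)$, which Lemma 9(b) attains with large formulas, is possible in polynomial size.

## A Detailed Proofs

**Proof of Lemma 3.** Build an undirected graph with a path $v^{\rm out}v^{\rm mid}v^{\rm in}$ for each vertex $v$, and an edge $u^{\rm out}v^{\rm in}$ for each arc $(u,v)$. Replacing each leaf of an optimal decomposition by its triple shows that this graph has rational rank-width at most $2r+2$. Proposition 1 yields a decomposition of width $s=O(r+1)$. Restrict it to the middle vertices.

Consider a node $Y$, and let $X=\{v:v^{\rm mid}\in Y\}$. Each $v\in X$ whose triple is split by $Y$ gives a nonzero row $v^{\rm mid}$ of the cut matrix. These rows have disjoint supports, so there are at most $s$ such vertices. Likewise, at most $s$ vertices outside $X$ have split triples. After deleting these vertices, both cut matrices of $X$ are submatrices of the cut matrix of $Y$ or its transpose. Hence $\rho(X)\le3s$. ∎

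**Proof of Corollary 7.** The vertex–facet slack matrix of a 2-level $d$-polytope can be scaled to a 0/1 matrix of rank $d+1$. A face is determined by the facets that do not contain it, and these form the union of the rows of its vertices. Theorem 6(a) gives the upper bound.

For the lower bound, consider variables $\lambda_g$, $x_{g,v}$ and $z_p$, and the polytope defined by

$$\sum_g\lambda_g=1,\qquad0\le x_{g,v}\le\lambda_g,\qquad0\le z_p\le\sum_gx_{g,f(g)}\quad\text{for all columns }(p,f)\text{ of }K_{j,m}.$$

The last upper bounds say that $z_p\le\sum_g\min_{v\in p}x_{g,v}$. So we can write $z_p=\sum_gz_{g,p}$ with $0\le z_{g,p}\le\min_{v\in p}x_{g,v}$. Every point is therefore a convex combination, with weights $\lambda_g$, of points in the faces $\lambda_g=1$.

Such a face is described by $0\le z_p\le x_{g,v}\le1$ for $v\in p$. Rounding all coordinates at a common uniform threshold preserves these constraints, so its vertices are 0/1 vectors. On these vertices, every defining inequality has slack 0 or 1. Hence the polytope is 2-level.

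At the vertex with $\lambda_g=1$, $x_{g,v}=\mathbf 1[v\in S]$ and $z_p=\mathbf 1[p\subseteq S]$, the slack of inequality $(p,f)$ is (1). Sets of rows with different unions thus generate different faces, so there are at least $(j!)^m$ faces.

The dimension is at most $m(j+1)+\binom j2$. Choose $j=\lfloor\sqrt{d/\log d}\rfloor$ and $m=\lfloor(d-\binom j2)/(j+1)\rfloor$, and take products with segments to reach dimension $d$. This gives $d^{(1/2-o(1))d}$ faces. ∎

**Proof of Lemma 8.** Introduce a variable for every memory bit of every program at every time step. Define it from at most two earlier variables by $O(1)$ clauses. Acyclicity gives the unique model. Every clause has at most three literals, and every variable occurs in $O(1)$ clauses.

Arrange the variables and clauses of each program in time order as the leaves of a caterpillar. At each node of $T$, join its caterpillars, its external variables and the trees of its children into one binary tree. Then at most $w'=O(w)$ incidence edges leave the leaf set of any node.

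For the expression, give private colors to the at most $w'$ vertices with leaving edges, and one common color to all others. At a union, $2w'+1$ colors suffice to insert the new directed edges one at a time. For the tree decomposition, put each variable into all bags on the paths from its leaf to the leaves of its clauses. Every bag has at most $3w'+1$ variables. ∎

**Proof of Theorem 12.** Put $U=(39r)^{r/2}$. By Theorem 6(a), every cut matrix has at most $U$ unions, and they can be listed in time $U\,\mathrm{poly}(n)$.

*Independent Set.* For each prefix $X$ and each union $W$, store the largest size of an independent subset of $X$ whose neighborhood outside $X$ is $W$. The next vertex can be skipped, or it can be added if it is not in $W$. So each of the at most $U$ entries updates at most two entries of the next table.

*Stable semantics.* Let $X_i=\{a_1,\dots,a_i\}$ be the prefixes. Build a layered graph whose nodes in layer $i$ are the candidate pairs $(\mathrm{up}(X_i),\mathrm{down}(X_i))$ for $Z=E$. The two messages $\mathrm{up}(X_{i-1})$ and $\mathrm{down}(X_i)$, together with the bit $\mathbf 1[a_i\in E]$, determine $\mathrm{up}(X_i)$, $\mathrm{down}(X_{i-1})$ and whether $a_i\in E^+$.

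Each such triple gives an edge between layers $i-1$ and $i$, provided that exactly one of $a_i\in E$ and $a_i\in E^+$ holds. At the queried argument, we also require $a_i\in E$. Along a path through all layers, the messages are correct by forward and backward induction. So these paths correspond to the stable extensions containing the query. There are at most $2U^2$ edges per layer.

*Stage semantics.* Label each leaf $a$ by two bits, which claim whether $a\in E$ and whether $a$ lies in the range of $E$. For a given set, the recurrences (3) and their boundary conditions have a unique solution. A nondeterministic bottom-up automaton on $T$, with node-dependent transitions, can therefore guess the messages and verify them locally. It needs at most $U^2$ states per node.

One such automaton checks that the labels describe a conflict-free set that omits the query, together with its range. A second one guesses a conflict-free set $E'$ and checks that its range strictly contains the labeled range. It uses one more bit for strictness, so it has at most $2U^2$ states per node.

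Complement the second automaton by the subset construction, and take the product with the first. The product accepts some labeling exactly if a stage extension omits the query. It has at most $U^22^{2U^2}$ states per node, so its emptiness can be decided in time $2^{O(U^2)}\mathrm{poly}(n)$. ∎

**Proof of Lemma 15.** Use the blocks and the orders $\pi^\tau$ from Lemma 13, with blocks indexed by $g\in[2m]$. Let $K=K_{j,2m}$, which has rank at most $2r_N$. Introduce

- a variable $q_{g,S}$ for each row of $K$;
- a variable $y_{g,u,v}$ for each $g$ and all distinct $u,v\in[j]$;
- a variable $o_{C,g,\tau}$ for each clause $C$ and each assignment $\tau$ of block $g$ that satisfies a literal of $C$.

The new formula has the following clauses.

1. $\neg q_{g,S}\vee y_{g,u,v}$ for $u\in S$ and $v\notin S$, and $\neg y_{g,u,v}\vee\neg y_{g,v,u}$ for $u\ne v$.
2. $\bigvee_{g,\tau}o_{C,g,\tau}$ for each $C$.
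3. $\neg o_{C,g,\tau}\vee\bigvee_{a:\,K_{a,(p,f)}=1}q_a$ for each variable $o_{C,g,\tau}$ and each column $(p,f)$ in which $f(g)$ is the earlier element of $p$ in $\pi^\tau$.

Suppose that $\varphi$ has a model with block assignments $\tau_g$. Make $q_{g,S}$ true exactly for the prefixes of $\pi^{\tau_g}$. Make $y_{g,u,v}$ true if $u$ precedes $v$ in this order, and make $o_{C,g,\tau}$ true if $\tau=\tau_g$. This satisfies clauses 1 and 2, and it satisfies clauses 3 by Lemma 4(b).

Conversely, take a model of the new formula. By clauses 1, the sets $S$ with $q_{g,S}$ true form a chain for each $g$. Apart from $\emptyset$ and $[j]$, whose rows are zero, they are prefixes of some order $\pi_g$.

For each $p$, let $f_p(g)$ be the later element of $p$ in $\pi_g$. Column $(p,f_p)$ vanishes on all true rows. If $o_{C,g,\tau}$ is true, clauses 3 therefore force $f_p(g)$ to be the later element in $\pi^\tau$, for every $p$. Hence $\pi^\tau=\pi_g$. So the true variables $o_{C,g,\tau}$ agree on each block, and by clauses 2 they extend to a model of $\varphi$.

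The layout first lists, for each $g$, the variables $y_{g,u,v}$ and the clauses among them, followed by each $q_{g,S}$ with its clauses of kind 1. Then it lists, for each $C$, the clause of kind 2, followed by each $o_{C,g,\tau}$ with its clauses of kind 3. The incidences between the variables $q$ and the clauses of kind 3 form a matrix whose columns are columns of $K$. They contribute at most $2r_N$. All other crossing incidences touch a set of at most $j^2+2$ vertices, and $j^2=o(N/\log N)$.

For Dominating Set, replace each variable of the new formula by a triangle consisting of its two literals and a private vertex. Join each clause vertex to its literals. A dominating set whose size is at most the number of variables has exactly one vertex in each triangle and no other vertex. Such a set exists exactly if the formula is satisfiable.

Keep each triangle consecutive in the layout. The variables $q$ occur only positively in the clauses of kind 3, so these edges still contribute at most $2r_N$. The remaining edges contribute $O(j^2)$. ∎
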